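# ON EXACT GROWTH CONDITIONS FOR LEAST SQUARES LEARNING OF NETS BASED ON ORTHOGONAL EXPANSIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A net with s inputs and N = l^s orthonormal product terms is fitted by least squares to n ≥ N noisy observations, taken at independent points drawn from the orthogonality measure. Let s and B > 1 be fixed, let the inputs be uniform, and let N → ∞. We prove that the fit is consistent in probability for all complete systems bounded by B if and only if n/(B^{2s}N) − log N → ∞. For some such systems the mean integrated square error is unbounded, however slowly N grows. Under the above condition it tends to zero once the fit is switched off on an observable event of vanishing probability. For fixed l and s → ∞, we find the exact condition for recovering the best approximation offered by the net. This result covers every system that contains the constant and meets a moment and a nondegeneracy assumption.

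*Keywords and phrases:* orthogonal series, least squares, random design, consistency, Kronecker products, net size, growing dimension

## 1. INTRODUCTION

Nets based on orthogonal expansions are linear in their weights, so they can be trained by least squares. The basic question is how large such a net may be for a learning sequence of length n. Let N be the number of terms and K the supremum of the sum of their squares. Earlier answers fall into three groups.

a) *Quadratic conditions.* Rafajłowicz and Pawlak [14, Theorem 2] consider Kronecker products of a complete orthonormal system bounded by B. They state consistency under (N²/n) log log n → 0. See also [10].

b) *Conditions from matrix concentration.* These ask that K log N/n → 0 [2], [3], or that K log n/n be below a small constant [5]. Multivariate polynomials are treated in [4], [7].

c) *Moment conditions.* These replace K by moments of the functions which the net can represent [11]. Sharp exponential thresholds of this kind were recently found for the worst subspaces of low degree polynomials on the Boolean cube [17].

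Our purpose is to replace the condition of [14] by conditions that are both necessary and sufficient. We assume N ≤ n throughout.

In the setting of [14], with s inputs, B > 1 and N → ∞, the condition for consistency in probability over the whole class of systems is

$$\frac{n}{B^{2s}N}-\log N\to\infty. \tag{1}$$

We also fix the univariate system and let s grow. For systems such as those of Legendre, Hermite and the cosines, the best approximation offered by the net is then recovered exactly when log n ≥ sH − O(√s). Here H is an explicit eigenvalue. For multilinear Legendre nets the threshold is n = N^{1.418…+o(1)}, whereas group b) requires n of order at least N² log N.

Section 2 compares these results with what is known, and Section 3 fixes the notation. Section 4 gives a finite sample bound. Sections 5 and 6 treat a fixed and a growing number of inputs, respectively.

## 2. REQUIREMENTS ON A CONSISTENCY THEOREM

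**R1) The largest admissible net.** The matrix Chernoff inequality [15] readily gives consistency for n ≥ (1+ε)K log N. The coupon collector's problem is the standard reason for the logarithm [15, Remark 5.6]. Arguments of this type bound the smallest eigenvalue of the normalized Gram matrix away from zero.

Under (1) that eigenvalue may tend to zero, because a cell of a Walsh net may contain just one observation. Theorem 1 shows that, outside an event of vanishing probability, the usual bound "squared bias plus variance" nevertheless holds with leading constant one. When (1) fails, Theorem 2 supplies a single complete system for which the fit diverges. This necessity concerns the class of systems, and a particular system may allow larger nets.

**R2) The mode of convergence.** Theorem 2 of [14] is stated for the mean integrated square error (MISE), but its proof is conditional on the inputs. We show that the unconditional statement is false as printed, and that no slower growth of N repairs it. We therefore prove convergence in probability for the unmodified algorithm. We also prove convergence of MISE when the output is set to zero for a nearly singular Gram matrix, a device used in [6].

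**R3) Many inputs.** For a Kronecker product, K is the s-th power of its univariate counterpart. Any loss caused by taking a supremum is therefore raised to the power s. Theorem 3 identifies the quantity that should replace the supremum.

## 3. NET STRUCTURE

Let φ^{(1)}, φ^{(2)}, … be real functions, orthonormal with respect to a probability measure ν. The net computes $a^Tv(x)$, where

$$v(x)=\bigotimes_{j=1}^s\bar\phi(x^{(j)}),\qquad \bar\phi=[\phi^{(1)},\dots,\phi^{(l)}]^T,\qquad N=l^s .$$

The coordinates of x are independent with law ν, and μ denotes the law of x. We write ‖·‖ for the norm of L₂(μ) and |·| for the Euclidean norm. Let V be the span of the components of v, and Π the orthogonal projection onto V.

The observations are

$$y_i=m(x_i)+\varepsilon_i,\qquad i=1,\dots,n,$$

where m ∈ L₂(μ) and the $x_i$ are independent with law μ. The errors are centered, uncorrelated and independent of the inputs, and $E\varepsilon_i^2\le\sigma^2$. We put $m_N=\Pi m$ and $v_i=v(x_i)$. The empirical inner product is $\langle f,g\rangle_n=n^{-1}\sum_i f(x_i)g(x_i)$, with norm ‖·‖ₙ.

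## 4. LEARNING ALGORITHM - FINITE SAMPLE RESULTS

Least squares, called Algorithm B) in [14], returns $\tilde m=\tilde a^Tv$, where

$$A\tilde a=\sum_{i=1}^n y_iv_i,\qquad A=\sum_{i=1}^n v_iv_i^T .$$

If A is singular, any measurable choice of a solution is allowed. We call the algorithm *consistent* if $\|\tilde m-m_N\|\to0$ in probability for every m ∈ L₂(μ) and all errors as above. For a complete system with s fixed and l → ∞, this is the same as $\|\tilde m-m\|\to0$ in probability.

The next lemma does not require A/n to be close to the identity. Its proof adapts the exchangeability arguments developed for ridge regression in [9], [16]. In particular, (5) is a variant of [9, Lemma 3]. Restriction to a set on which |v| is bounded appears in [7], where that set must carry nearly all the energy. Here any fixed fraction will do.

**Lemma 1** *Let F = {|v|² ≤ K} and 0 < α ≤ 1, and suppose that $\int_F f^2d\mu\ge\alpha\|f\|^2$ for all f ∈ V. Assume t = αn/K ≥ 1. For 0 < θ ≤ 1 put*

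$$\Lambda=1+1/\theta,\qquad \mathcal E=\{A\succeq\theta KI\},\qquad W=E[1_{\mathcal E}\operatorname{tr}A^{-1}].$$

*Put also $r=m-m_N$ and $D=K\|r\|^2/n+\|r1_{F^c}\|^2$. Then*

$$P(\mathcal E^c)\le Ne^{-t}(et/\theta)^\theta, \tag{2}$$

$$E\big[1_{\mathcal E}\|\tilde m-m_N\|^2\big]\le\sigma^2W+80\Lambda^4\alpha^{-2}D,\qquad W\le\frac{2\Lambda^2N}{\alpha n}. \tag{3}$$

*If μ(F) = 1, then also*

$$W\le(1+3\Lambda^4K/n)\,N/n. \tag{4}$$

**Proof.** We use the matrix Chernoff inequality [15, Theorem 1.1] in the following form. Take independent positive semidefinite N × N matrices of norm at most K, and suppose that the mean of their sum has smallest eigenvalue τK with τ ≥ θ. Then the sum has an eigenvalue at most θK with probability at most $Ne^{-\tau}(e\tau/\theta)^\theta$. This bound decreases in τ. Applying it to $v_iv_i^T1_F(x_i)$, for which τ ≥ t, gives (2).

*Step 1) Resolvents.* Add an independent input $x_{n+1}$. Put λ = θK, $A_j=\sum_{i\le j}v_iv_i^T$ and $R_j=(A_j+\lambda I)^{-1}$. Then

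$$R_j\succeq R_{j+1}\succeq R_{j+1}A_{j+1}R_{j+1},\qquad R_{j+1}v_{j+1}=\frac{R_jv_{j+1}}{1+v_{j+1}^TR_jv_{j+1}} .$$

The denominator is at most Λ when $x_{j+1}\in F$. For a unit vector u, exchangeability and the assumption on F give

$$E\,u^TR_ju\ge(j+1)E(u^TR_{j+1}v_{j+1})^2\ge(j+1)\alpha\Lambda^{-2}E|R_ju|^2 .$$

Since $E|R_ju|^2\ge(E\,u^TR_ju)^2$, it follows that

$$ER_j\preceq\frac{\Lambda^2}{\alpha(j+1)}I,\qquad ER_j^2\preceq\frac{\Lambda^4}{\alpha^2(j+1)^2}I. \tag{5}$$

*Step 2) The errors.* On $\mathcal E$ the coefficient vector of $\tilde m-m_N$ is $A^{-1}\sum_i(r(x_i)+\varepsilon_i)v_i$. Given the inputs, the part due to the errors is centered and has second moment at most σ² tr A⁻¹. On $\mathcal E$ we have $A^{-1}\preceq2R_n$, so (5) yields the bound on W in (3).

Now let μ(F) = 1, so that we may take α = 1. Put

$$\ell=v_{n+1}^TR_nv_{n+1},\qquad S=(v_i^TR_{n+1}v_j)_{i,j\le n+1}.$$

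Then 0 ⪯ S ⪯ I, tr S ≤ N, and the last diagonal entry of S is ℓ/(1+ℓ). Moreover ℓ ≤ ℓ/(1+ℓ) + ℓ² and $\ell^2\le Kv_{n+1}^TR_n^2v_{n+1}$. By exchangeability,

$$E\operatorname{tr}R_n=E\ell\le N/n+K\,E\operatorname{tr}R_n^2 .$$

On $\mathcal E$ we also have $A^{-1}=R_n+\lambda A^{-1}R_n\preceq R_n+2KR_n^2$. Together with (5), this proves (4).

*Step 3) The residual.* Return to general F, keeping the notation ℓ and S. Put $c_j=R_j\sum_{i\le j}r(x_i)v_i$. On $\mathcal E$ we have $|A^{-1}\sum_{i\le n} r(x_i)v_i|\le2|c_n|$. It therefore remains to show that $E|c_n|^2\le20\Lambda^4\alpha^{-2}D$.

Multiplying the equation $(A_{n+1}+\lambda I)c_{n+1}=\sum_{i\le n+1}r(x_i)v_i$ by $v_{n+1}^TR_n$ gives

$$v_{n+1}^Tc_n=(1+\ell)\,v_{n+1}^Tc_{n+1}-\ell\,r(x_{n+1}).$$

Square this identity and integrate over $\{x_{n+1}\in F\}$. With $\rho=(r(x_i))_{i\le n+1}$, exchangeability gives

$$\alpha E|c_n|^2\le\frac{2\Lambda^2}{n+1}E|S\rho|^2+2E\big[\ell^2(r^21_F)(x_{n+1})\big]. \tag{6}$$

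For $x_{n+1}\in F$ we have ℓ ≤ Λ and, by (5), $E[\ell\mid x_{n+1}]\le K\Lambda^2/(\alpha n)$. Hence the last expectation in (6) is at most Λ³D/α.

Split {1, …, n+1} into fixed sets I₁, I₂ whose sizes differ by at most one. Write ρ = ρ₀ + ρ₁ + ρ₂, where ρ₀ keeps the entries with $x_i\notin F$, and $\rho_j$ (j = 1, 2) keeps those with $x_i\in F$ and $i\in I_j$. Clearly E|Sρ₀|² ≤ (n+1)D.

Let $b=\sum_{i\in I_1}(r1_F)(x_i)v_i$, and let R′ be the resolvent formed from the inputs in I₂ alone. Then

$$|S\rho_1|^2\le\rho_1^TS\rho_1=b^TR_{n+1}b\le b^TR'b .$$

Since r ⊥ V, Bessel's inequality gives $|\int_Frv\,d\mu|=|\int_{F^c}rv\,d\mu|\le\|r1_{F^c}\|$. As b and R′ are independent, (5) yields

$$E|S\rho_1|^2\le\frac{\Lambda^2}{\alpha(|I_2|+1)}\Big(|I_1|K\|r\|^2+|I_1|^2\|r1_{F^c}\|^2\Big)\le\frac{\Lambda^2}{\alpha}(n+1)D .$$

The same holds for ρ₂, so E|Sρ|² ≤ 9(n+1)Λ²D/α. Substitution into (6) completes the proof. ∎

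## 5. CONSISTENCY FOR BOUNDED SYSTEMS

In this section ν is uniform on [−1, 1], s is fixed and l = l(n) → ∞.

**Theorem 1** *Let |v|² ≤ K and t = n/K ≥ e, and put $\mathcal E=\{A\succeq(K/\log t)I\}$. Then $P(\mathcal E^c)\le e^2Ne^{-t}$, and for every m ∈ L₂(μ)*

$$E\big[1_{\mathcal E}\|\tilde m-m\|^2\big]\le\Big(1+\frac{80(1+\log t)^4}{t}\Big)\Big(\|m-m_N\|^2+\frac{\sigma^2N}{n}\Big). \tag{7}$$

*In particular, let the system be complete and bounded by B, let (1) hold, and take K = B^{2s}N. Then least squares is consistent, $P(\mathcal E)\to1$, and $E\|1_{\mathcal E}\tilde m-m\|^2\to0$ for every m ∈ L₂(μ).*

**Proof.** Apply Lemma 1 with α = 1 and θ = 1/log t. Since $(et/\theta)^\theta=e\,(e/\theta)^\theta\le e^2$, (2) gives the probability bound. Inequality (7) follows from (3), (4) and the identity $\|\tilde m-m\|^2=\|\tilde m-m_N\|^2+\|m-m_N\|^2$.

Under (1) we have t → ∞, $Ne^{-t}\to0$ and N/n → 0. Completeness gives $\|m-m_N\|\to0$, so the right side of (7) tends to zero. The MISE of $1_{\mathcal E}\tilde m$ equals the left side of (7) plus $\|m\|^2P(\mathcal E^c)$. ∎

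Neither condition (1) nor the indicator in the last assertion can be dispensed with.

**Theorem 2** *Let B > 1, and let any sequence l(n) → ∞ with N ≤ n be given. Take m = 0 and independent standard normal errors.*

*(i) If (1) fails, there is a complete orthonormal system of polynomials, bounded by B, for which $\|\tilde m\|$ is not bounded in probability.*

*(ii) Whether or not (1) holds, there is such a system for which $\limsup_n E\|\tilde m\|^2=\infty$.*

**Proof.** We use three facts.

(F1) On any interval there is a function with values ±1 that is orthogonal to finitely many prescribed integrable functions [8].

(F2) For every large l there is a Hadamard matrix of an order q with l − 2l/log l ≤ q ≤ l − l/log l. Indeed, Paley [13] constructs one whenever q − 1 is a prime congruent to 3 modulo 4. The prime number theorem for this progression, with remainder O(x/log³x), supplies the prime.

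(F3) Suppose a finite orthonormal family of polynomials is extended to an orthonormal family by functions $g_1,\dots,g_p$ with $\max_i\|g_i\|_\infty<B$. Then it can also be so extended by polynomials that are bounded by B and arbitrarily close to the $g_i$ in L₂.

To see (F3), approximate each $g_i$ in L₂ by polynomials bounded by $\|g_i\|_\infty$, and apply the Gram–Schmidt process. The Gram matrix tends to the identity. Thus the corrections are combinations of uniformly bounded functions with coefficients tending to zero.

In case (i), fix C such that n ≤ B^{2s}N(log N + C) for all n in an infinite set 𝒩. In case (ii), let 𝒩 contain all n. We build the system in stages k = 1, 2, …. Suppose that d polynomials have been chosen before stage k.

*Step 1) A block which is badly sampled.* Choose $n=n_k\in\mathcal N$, larger than $n_{k-1}$, so large that l = l(n) satisfies l/log l ≥ d and (F2) holds with q ≤ B²(q−1). Take disjoint intervals $C_1,\dots,C_q$, each of measure

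$$\beta=\frac1{B^2(q-1)} .$$

By (F1) there are functions $\psi_j$, equal to $\pm\beta^{-1/2}$ on $C_j$ and to zero elsewhere, which are orthogonal to the d polynomials. Multiply the vector $(\psi_1,\dots,\psi_q)$ by the Hadamard matrix divided by √q. This gives q orthonormal functions with the same span, bounded by $(q\beta)^{-1/2}<B$.

Using (F1), append l − d − q further orthonormal functions with values ±1, and then apply (F3). We now have exactly l polynomials. Their span contains unit functions $\psi_j'$ as close to the $\psi_j$ in L₂ as we wish.

For $J\in\{1,\dots,q\}^s$ let $\Psi_J$ and $\Psi_J'\in V$ be the corresponding tensor products. The function $\Psi_J$ vanishes outside a box of measure $\beta^s$. Let $p_k>0$ be the probability that at least one of these $q^s$ boxes contains no input. It does not depend on the accuracy chosen in (F3), so we may arrange that

$$\Delta=\sum_J\sum_{i=1}^n(\Psi_J'-\Psi_J)^2(x_i)\quad\text{satisfies}\quad E\Delta\le\frac{p_k^2}{2k}.$$

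If box J is empty, then $\lambda_{\min}(A)\le\sum_i\Psi_J'(x_i)^2\le\Delta$. By Markov's inequality, $\lambda_{\min}(A)\le p_k/k$ with probability at least $p_k/2$.

A nonzero polynomial vanishes only on a null set. Hence each input almost surely raises the rank of A until it equals N, and A is almost surely invertible. Given the inputs, ã is centered normal with covariance A⁻¹. A standard normal variable exceeds 1/2 in modulus with probability above 1/2, so

$$P\Big(\|\tilde m\|^2\ge\frac{k}{4p_k}\Big)\ge\frac{p_k}{4}\qquad\text{for }n=n_k. \tag{8}$$

Later stages do not affect (8).

*Step 2) A block which ensures completeness.* We spread one large function over many small ones, an idea familiar from [12]. Let $h_1,h_2,\dots$ list the monomials, each infinitely often. If $h_k$ lies in the current span, do nothing. Otherwise let g be its normalized component orthogonal to that span.

Let M be a large power of two, and cut [−1, 1] into M − 1 equal intervals. For each interval take a function supported on it, with values ±√(M−1) there, which is orthogonal to g and to the current span. Transform g and these M − 1 functions by a normalized Hadamard matrix of order M. The resulting orthonormal functions are bounded by $1+\|g\|_\infty/\sqrt M<B$, and their span contains g. By (F3) we can append polynomials so that $h_k$ is within 1/k of the new span. The final system is therefore complete.

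*Step 3) Conclusion.* By (8), $E\|\tilde m\|^2\ge k/16$ for $n=n_k$, which proves (ii).

In case (i) we have $q^s\sim N$ and $\beta^s=(1+O(1/\log N))/(B^{2s}N)$. Thus $-n\log(1-\beta^s)\le\log N+O(1)$. The expected number of empty boxes, $e_k=q^s(1-\beta^s)^n$, is therefore bounded away from zero.

Since $(1-2\beta^s)^n\le(1-\beta^s)^{2n}$, the second moment of that number is at most $e_k+e_k^2$. Hence $p_k\ge e_k/(1+e_k)$ is bounded away from zero, and (8) proves (i). ∎

**Remark.** In terms of n alone, (1) says that

$$N=\frac{n}{B^{2s}(\log n-\log\log n+\omega_n)}\quad\text{with }\omega_n\to\infty .$$

The divergence of $\omega_n$ may be arbitrarily slow. Theorem 2 does not cover the case B = 1.

## 6. CONSISTENCY AND THE CHOICE OF THE NUMBER OF INPUTS

We now fix l ≥ 2 and allow any ν. The input x is an infinite sequence with law $\mu=\nu^{\mathbb N}$, and the net reads its first s = s(n) → ∞ coordinates. The spaces V do not exhaust L₂(μ), so consistency refers to the best approximation $m_N$, as defined in Section 4.

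Put $\kappa=|\bar\phi|^2$ and ξ = log κ. We assume that

$$\phi^{(1)}=1,\qquad\int\kappa\,\xi^4\,d\nu<\infty,\qquad\nu(\kappa=c)=0\ \text{ for every }c. \tag{9}$$

Boundedness is not required. The Legendre, Hermite and cosine systems satisfy (9) for every l ≥ 2. Let H = H₊ and H₋ be the largest and the smallest eigenvalue of the l × l matrix

$$L=\int\bar\phi\,\bar\phi^T\log|\bar\phi|^2\,d\nu .$$

Since ∫κ dν = l and κ is not constant, Jensen's inequality gives $L_{11}<\log l<l^{-1}\operatorname{tr}L$. Also, H is the mean of ξ under a probability density with respect to ν. Hence, by (9),

$$H_-<\log l<H<\log\sup\kappa. \tag{10}$$

**Theorem 3** *Let l be fixed, assume (9), and let s → ∞ with N = l^s ≤ n. Least squares is consistent if and only if*

$$\liminf_{n\to\infty}\frac{\log n-sH}{\sqrt s}>-\infty. \tag{11}$$

*If (11) fails, then for every admissible error sequence there is an m ∈ L₂(μ) for which $\|\tilde m\|$ is not bounded in probability.*

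**Proof.** Let V₁ be the span of φ^{(1)}, …, φ^{(l)} and Π₁ the projection onto it. With $\xi_j=\xi(x^{(j)})$ we have $\log|v|^2=\sum_{j\le s}\xi_j$.

*Sufficiency.* Choose w ≥ 0 such that log n ≥ sH − w√s for large n, and put

$$K=\exp\big(sH-(w+1)\sqrt s\big).$$

We first show that Lemma 1 applies with an α > 0 independent of s.

Let f ∈ V have norm one, and consider the probability measure Q = f²μ. As a function of any single coordinate, f belongs to V₁. Under Q, the law of $x^{(j)}$ given the preceding coordinates is therefore a mixture of laws g²ν, with g a unit function in V₁.

Under each such law ξ has mean at most H. Its fourth moment is at most ∫κξ⁴dν, because g² ≤ κ. Its variance is positive by (9) and continuous in g, so by compactness it is at least some c₀ > 0. All three bounds pass to mixtures.

Let $d_j$ be $\xi_j$ minus its conditional mean under Q, and let Y be the sum of b consecutive $d_j$. Conditionally on the coordinates preceding this block,

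$$E_QY=0,\qquad E_QY^2\ge c_0b,\qquad E_QY^4\le Cb^2,$$

the last by Burkholder's inequality. By Hölder's inequality, the negative part of Y has conditional mean

$$\tfrac12E_Q|Y|\ge\tfrac12(E_QY^2)^{3/2}(E_QY^4)^{-1/2}\ge c\sqrt b .$$

The Paley–Zygmund inequality now shows that Y ≤ −c₁√b with conditional probability at least c₁. Here c₁ > 0 depends only on the univariate system.

Fix an integer J with c₁√(J/2) ≥ w + 1. For large s, split the coordinates into J consecutive blocks of length at least s/(2J). Successive conditioning gives

$$Q\Big(\sum_{j\le s}d_j\le-(w+1)\sqrt s\Big)\ge c_1^J=:\alpha .$$

On this event |v|² ≤ K, as required.

Apply Lemma 1 with θ = 1. Since $t\ge\alpha e^{\sqrt s}$ and log N = s log l, the bound (2) tends to zero. We have K/n → 0, and (10) gives N/n → 0 and μ(Fᶜ) ≤ N/K → 0. The spaces V increase with s, so $r=m-m_N$ converges in L₂(μ), and hence $\|r1_{F^c}\|\to0$. Thus (3) proves consistency.

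*Necessity.* Pass to a subsequence along which (sH − log n)/√s → ∞. Let $T_n$ be the linear map sending the data to the least squares fit of smallest norm. For a function u, write $T_nu$ for the fit to the exact values $u(x_i)$. We construct functions u of small norm for which $T_nu$ is not small.

*Step 1) A product function.* Let $g_\pm\in V_1$ be the unit functions given by eigenvectors of L for $H_\pm$. Then

$$\Pi_1\big((\xi-H_\pm)g_\pm\big)=0. \tag{12}$$

Under $g_\pm^2\nu$, the variable ξ has mean $H_\pm$ and variance $\tau_\pm^2>0$.

Fix w > 0. For large n we have sH₋ ≤ log n and log n + w√s ≤ sH₊. We can therefore choose 0 ≤ j ≤ s such that

$$h:=jH_++(s-j)H_-=\log n+w\sqrt s+O(1).$$

Put

$$f=g_+^{\otimes j}\otimes g_-^{\otimes(s-j)},\qquad Z=\frac{\log|v|^2-h}{\sqrt s}.$$

Pass to a further subsequence along which j/s converges. By the central limit theorem, the law of Z under f²μ tends to a centered normal law γ. Its variance lies between τ₋² and τ₊². Put η = γ((−∞, −w]). Then η > 0, and η is arbitrarily small when w is large.

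*Step 2) Cutting f hardly changes the direction of its projection.* Let Π′ be the projection onto the orthogonal complement of f in V, extended to complex functions. Fix a real number a. The function $\Pi(e^{iaZ}f)$ is a tensor product of the factors

$$\Pi_1\big(e^{ia(\xi-H_\pm)/\sqrt s}g_\pm\big)=z_\pm g_\pm+e_\pm,\qquad|z_\pm|\le1,\quad e_\pm\perp g_\pm .$$

Expand the exponential to first order. The linear term vanishes by (12), and the remainder has norm O(1/s) by (9). Thus $\|e_\pm\|=O(1/s)$, and

$$\|\Pi'(e^{iaZ}f)\|^2=\prod\big(|z_\pm|^2+\|e_\pm\|^2\big)-\prod|z_\pm|^2\le\big(1+O(s^{-2})\big)^s-1\to0 .$$

Let χ be the indicator of (−∞, −w]. For any finite linear combination χ₀ of such exponentials, it follows that

$$\limsup\|\Pi'(\chi(Z)f)\|\le\lim\|(\chi-\chi_0)(Z)f\|=\|\chi-\chi_0\|_{L_2(\gamma)} .$$

These combinations are dense in L₂(γ), so the left side is zero.

Define

$$F_1=\{|v|^2\le n/s\},\qquad F_2=\{|v|^2\le ns\},\qquad u=f1_{F_1}.$$

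Both sets have the form {Z ≤ −w + o(1)}, so ‖u − χ(Z)f‖ → 0. Since $\int uf\,d\mu=\|u\|^2$, we obtain

$$\|u\|^2\to\eta,\qquad\|\Pi u\|\to\eta,\qquad\|f1_{F_2\setminus F_1}\|\to0. \tag{13}$$

*Step 3) The net fits u almost exactly.* Observations outside F₂ can be fitted at little cost elsewhere, much as in benign overfitting [1]. Put

$$\zeta_i=(f1_{F_2^c})(x_i)\frac{v_i}{|v_i|^2},\qquad G=\sum_{i=1}^n\zeta_i^Tv\in V,\qquad G_i=G-\zeta_i^Tv .$$

We have $E|\zeta_i|^2\le1/(ns)$ and, by Bessel's inequality, $|E\zeta_i|\le1/(ns)$. Since $G_i$ is independent of $x_i$,

$$E\,G_i(x_i)^2=E\|G_i\|^2\le s^{-1}+s^{-2}.$$

Moreover,

$$(f-G-u)(x_i)=(f1_{F_2\setminus F_1})(x_i)-G_i(x_i).$$

By (13), $E\|f-G-u\|_n^2\to0$. As f − G ∈ V, the least squares property gives $\|T_nu-u\|_n\to0$ in probability.

*Step 4) The fit is large.* Since f² ≤ |v|², we have u² ≤ n/s, and the variance of $\|u\|_n^2$ is at most 1/s. Therefore

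$$\langle T_nu,u\rangle_n=\|u\|_n^2-\|T_nu-u\|_n^2\to\eta\quad\text{in probability}.$$

On the other hand, $\langle T_nu,u\rangle_n\le\|T_nu\|\,|b|$, where $b=n^{-1}\sum_iu(x_i)v_i$. Here |Eb| = ‖Πu‖ → η and E|b − Eb|² ≤ 1/s. Consequently $P(\|T_nu\|>1/2)\to1$.

Since ‖u‖² → η and w was arbitrary, we have shown the following. For every δ > 0 there are n and u with

$$\|u\|\le\delta,\qquad P(\|T_nu\|>1/2)>1/2. \tag{14}$$

*Step 5) One fixed function.* We finish with the Banach–Steinhaus argument. Suppose that $\|T_nm\|$ is bounded in probability for every m. Then the sets

$$\mathcal C_M=\{m:\ \sup_nP(\|T_nm\|>M)\le1/4\},\qquad M=1,2,\dots,$$

cover L₂(μ). They are closed, because for each n convergence of m in L₂(μ) implies convergence of $T_nm$ in probability. By Baire's theorem, some $\mathcal C_M$ contains a closed ball, of radius δ₀ say.

Taking differences, $P(\|T_nu\|>2M)\le1/2$ for all n and all ‖u‖ ≤ δ₀. After rescaling this contradicts (14). So $\|T_nm\|$ is unbounded in probability for some m.

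With errors present, linearity shows that $T_n$ is unbounded in probability on the data generated either by this m or by the zero function. Every other least squares solution has at least as large a norm. ∎

**Examples.** By Theorem 3 the critical sample size is $N^{H/\log l+o(1)}$. By (10), its exponent is strictly smaller than the exponent $\log\sup\kappa/\log l$ given by the conditions of [2], [3], [4], [5]. In the following two cases, with l = 2 and ν uniform on [−1, 1], the matrix L is diagonal by symmetry and $H=L_{22}$.

| $\bar\phi(z)$ | H | Exact exponent | Exponent from sup κ |
|---|---|---|---|
| $[1,\ \sqrt3\,z]$ | $\log4-\dfrac{2\pi}{9\sqrt3}$ | 1.418… | 2 |
| $[1,\ \sqrt2\cos(\pi(z+1)/2)]$ | $\log\dfrac{2+\sqrt3}{2}+2-\sqrt3$ | 1.286… | 1.584… |

**Remark.** The fourth moment condition of [11] does not close this gap. It requires n of order at least $N\sup\int f^4d\mu$, the supremum being over unit f ∈ V. In the first example the univariate supremum is 9/4. Product functions then show that this requirement is at least (9/2)^s, which exceeds N².
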